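# A Nearly Quadratic Lower Bound on Linear Formulations of the Rank-1 Chvátal-Gomory Closure for the Ordinary and Fixed-Charge 0-1 Knapsack Problems

Claude

*Autonomous unpublished manuscript*

### ■ Abstract ■

We ask how large a linear program, with additional variables allowed, must be in order to describe the rank-1 Chvátal-Gomory (C-G) closure of a 0-1 knapsack constraint with $n$ items and capacity $b$. Dynamic programming gives $O(nb)$ inequalities for the integer hull and $O(n^2b^2)$ for the closure. We show that the exponent 2 of $b$ cannot be lowered. For every $\varepsilon>0$, we construct infinitely many instances with $n\le b^{\varepsilon}$ whose closure needs $b^{2-\varepsilon}$ inequalities. More generally, for each fixed $0<\gamma\le1$, a formulation that contains the closure and enforces every rank-1 C-G inequality up to an additive error $b^{-\gamma}$ needs $b^{1+\gamma-\varepsilon}$ inequalities in the worst case. The bounds use no complexity assumption, and they also hold for the fixed-charge 0-1 knapsack problem.

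Keyword : Chvátal-Gomory Inequality, Knapsack Problem, Extended Formulation, Lower Bound

## 1. Introduction

An LP relaxation can be strengthened by a class of valid inequalities in two ways. Violated members can be generated one at a time, or the whole class can be imposed at once with the help of additional variables. Martin [12] showed that a separation algorithm based on linear programming, such as a shortest path computation, yields a formulation of the second kind. A lower bound on the size of formulations therefore also limits such algorithms.

The rank-1 Chvátal-Gomory (C-G) inequalities often give strong bounds (Fischetti and Lodi [7]), but their separation is NP-hard (Eisenbrand [4]). A single knapsack constraint is more tractable. Park and Lee [13] split the separation problem for the fixed-charge 0-1 knapsack problem into $O(nb)$ subproblems, one for each candidate multiplier, and solved each by dynamic programming. This takes $O(n^3b^3)$ time and also covers the ordinary problem. Maggiorano et al. [11] recently gave another pseudo-polynomial method, which solves a knapsack problem for each candidate multiplier. In this scheme the size of the data enters twice, through the list of multipliers and through each subproblem. We ask whether a different formulation could avoid paying for both.

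Earlier work on formulations does not settle this question. Pokutta and Van Vyve [14] proved a lower bound of $2^{\Omega(\sqrt n)}$ for the integer hull of a knapsack constraint, recently improved to $2^{\Omega(n)}$ in [17]. However, the standard network flow formulation of the hull has $O(nb)$ inequalities, so no bound for the hull can exceed that. Eisenbrand et al. [5] gave polynomial-size relaxations of packing problems that approximate the C-G closure within any fixed factor greater than 1. Their relaxations need not contain the closure.

This paper shows that the closure can require nearly the square of the size that suffices for the hull. Let $N=\{1,\dots,n\}$, and let $a_j$, $j\in N$, and $b$ be positive integers with $a_j\le b$. The relaxations of the ordinary and the fixed-charge problems are

$$K=\{x\in[0,1]^n \mid ax\le b\},\qquad F=\{(x,y)\in[0,1]^{n+1}\mid ax\le by\}.$$

A (rank-1) *C-G inequality* for $K$ is an inequality $\pi x\le\lfloor\pi_0\rfloor$, where $\pi$ is integral and $\pi x\le\pi_0$ is valid for $K$. For $\delta\ge0$, let $K_\delta$ be the set of points of $K$ that violate no C-G inequality by more than $\delta$. These are the points at which the separation problem has optimal value at most $\delta$. The *closure* is $K'=K_0$.

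A *formulation* of a set $X$ is a system of linear inequalities and equations, possibly with additional variables, whose solution set projects onto $X$. Its *size* is the number of inequalities. Let $\mathrm{xc}_\delta(K)$ be the least size of a formulation of any set $X$ with

$$K'\subseteq X\subseteq K_\delta ,$$

and define $\mathrm{xc}_\delta(F)$ in the same way. Thus $\mathrm{xc}_0(K)$ is the extension complexity of the closure. For fixed $0<\gamma\le1$ and $\varepsilon>0$, we construct instances with $n\le b^\varepsilon$ for which both quantities are at least $b^{1+\gamma-\varepsilon}$ whenever $\delta\le b^{-\gamma}$. We know of no earlier lower bound for these closures that exceeds $O(nb)$.

The proof uses Yannakakis' link between formulations and nonnegative rank [16]. It needs a matrix of small rank whose nonnegative rank is nearly its order. The closest earlier result is due to Kwan, Sauermann and Zhao [10], who constructed such a matrix. Their bound relies on zero entries, which disappear when $\delta>0$. We instead combine the unique disjointness polynomial of [3, 6] with inner products, following Göös et al. [8] and Kothari et al. [9]. The general theorems of [8, 9] lose a constant factor in the exponent, so we prove an estimate without that loss for a fixed number of blocks.

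Section 2 records the upper bound and constructs knapsacks in which the slacks of certain C-G inequalities can be prescribed. Section 3 derives the lower bounds, first for $K$ and then for $F$, and applies them to dynamic programming. Section 4 discusses what remains open.

## 2. Analysis of the Rank-1 Closure

We write $[k]=\{1,\dots,k\}$, $\mathrm{fr}(\theta)=\theta-\lfloor\theta\rfloor$ and $x(S)=\sum_{j\in S}x_j$. For a real multiplier $u$, let $f_j=\mathrm{fr}(ua_j)$. For $S\subseteq N$, consider

$$\sum_{j\in N}\lfloor ua_j\rfloor x_j+x(S)\le\Big\lfloor ub+\sum_{j\in S}(1-f_j)\Big\rfloor. \tag{1}$$

If $u\ge0$, this is the C-G inequality with multiplier $u$ on $ax\le b$ and multipliers $1-f_j$ on $x_j\le1$, $j\in S$. Its slack at $x$, the right side minus the left side, is

$$\sigma(u,S;x)=u(b-ax)+\sum_{j\notin S}f_jx_j+\sum_{j\in S}(1-f_j)(1-x_j)-\mathrm{fr}\big(u(b-a(S))\big). \tag{2}$$

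**Lemma 1 :** *Let $x\in[0,1]^n$, $\pi\in\mathbb Z^n$ and $u\in\mathbb R$. Put $\zeta(u)=ub+\sum_j\max\{0,\pi_j-ua_j\}$ and $S=\{j\mid\pi_j>ua_j\}$. Then $\sigma(u,S;x)\le\lfloor\zeta(u)\rfloor-\pi x$.*

**Proof :** We have

$$\zeta(u)-\pi x=u(b-ax)+\sum_{j\notin S}(ua_j-\pi_j)x_j+\sum_{j\in S}(\pi_j-ua_j)(1-x_j).$$

Since $\pi$ is integral, $ua_j-\pi_j\ge f_j$ for $j\notin S$ and $\pi_j-ua_j\ge1-f_j$ for $j\in S$. Also $\mathrm{fr}(\zeta(u))=\mathrm{fr}(u(b-a(S)))$. Now compare with (2). **QED.**

The following upper bound combines the enumeration of multipliers in [11, 13] with Martin's method [12]. We include it for comparison with the lower bound.

**Theorem 1 :** *$\mathrm{xc}_0(K)=O(n^2b^2)$.*

**Proof :** By LP duality, $\max_{x\in K}\pi x=\min_{u\ge0}\zeta(u)$. The minimum is attained at $0$ or at a breakpoint $\pi_i/a_i$. For $x\in K$, replacing $u\ge0$ by $\mathrm{fr}(u)$ does not increase (2). By Lemma 1, the least slack at $x$ of a C-G inequality is therefore attained by an inequality (1) with $u=p/a_i$, where $i\in N$ and $p\in\{0,\dots,a_i-1\}$.

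Fix such a $u$. Form a network on the pairs $(j,s)$, with $0\le j\le n$ and $s$ a residue modulo $a_i$, that are reachable from $(0,0)$. From $(j-1,s)$, an arc of length $f_jx_j$ leads to $(j,s)$, and an arc of length $(1-f_j)(1-x_j)$ leads to $(j,s+a_j)$. From $(n,s)$, an arc of length $u(b-ax)-\mathrm{fr}(u(b-s))$ leads to a sink.

The lengths of the paths from $(0,0)$ to the sink are the numbers $\sigma(u,S;x)$. They are all nonnegative exactly when there are node potentials that are $0$ at $(0,0)$, are nonnegative at the sink, and increase along each arc by at most its length. This takes $O(nb)$ linear inequalities for each of at most $nb$ multipliers. **QED.**

We now construct the instances for the lower bound. Fix integers $L\ge3$ and $0\le\ell\le L$, and let $Q=2^m$. From here on, constants in asymptotic notation may depend on $L$, and $m$ tends to infinity. Let

$$V_i=[Q]\times[Q]\ \ (i\le\ell),\qquad V_i=[Q]\times\{1\}\ \ (\ell<i\le L),\qquad V=V_1\times\dots\times V_L .$$

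We write $v_i=(p_i,z_i)$. A function $\varphi:V\to\mathbb R$ is *admissible* if it is nonnegative and has the form

$$\varphi(v)=\sum_{I\subseteq[L],\,|I|=2}\varphi_I(v_I)\qquad\text{with}\qquad\sum_I\max|\varphi_I|\le1 .$$

The terms $\varphi_I$ may take negative values. We seek one C-G inequality for each $v\in V$, such that every admissible function is proportional to their slacks at some point of $K'$. The digits $p_i$ will be stored in the multiplier $u$ and the digits $z_i$ in the set $S$. The same $L$ primes serve both purposes, so that $b$ is about $Q^L$ although $|V|=Q^{L+\ell}$.

**Groups and moduli.** A *group* is a set $I\subseteq[L]$ with $|I|\le2$. There are $D=1+L+\binom L2$ groups, which we number by $e(I)\in\{0,\dots,D-1\}$. Put

$$C_I=D^2\big(2^D+2^{e(I)}\big),\qquad C=D+\sum_IC_I .$$

A nonempty group $I$ has one *coding item* for each *label* $((p_i,z_i))_{i\in I}\in\prod_{i\in I}V_i$. The empty group has $D-1$ coding items, indexed by $s\in[D-1]$. Let $n_0=O(Q^4)$ be the number of coding items.

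By Bertrand's postulate, choose primes $q_i$ with $2^{i-1}LQ<q_i<2^iLQ$. Let $q_I=\prod_{i\in I}q_i$ and $M=q_1\cdots q_L$. Let $R$ be the least power of two with $R\ge16C(n_0+q_L^2)$, and put

$$T=RM,\qquad W=\frac CR-\frac1T,\qquad \Gamma=\frac1{Rq_1\cdots q_\ell},\qquad \eta=\frac{\Gamma}{2n_0LQ^2}.$$

Choose integers $\tau_i$ with $\tau_iT/q_i\equiv-1\pmod{q_i}$. Then $\sum_i\tau_iT/q_i\equiv-1\pmod M$, and so

$$\sum_{i}\tau_i/q_i\equiv W\pmod{1/R}. \tag{3}$$

**Coding items.** For an item $j$ of a nonempty group $I$ and for $i\in I$, use the label of $j$ to define

$$g_{ji}=z_i\ \text{ if }|I|=2,\qquad g_{ji}=\tau_i-(L-1)z_i\ \text{ if }I=\{i\}.$$

Let $r_j$ be the integer for which

$$w_j=\frac{r_j}R+\sum_{i\in I}\frac{g_{ji}}{q_i}$$

lies in $[C_I/R,(C_I+1)/R)$. For item $s$ of the empty group, put $r_j=C_\emptyset+s$ and $w_j=r_j/R$. The choice of $R$ gives

$$\frac1R\le w_j\le\frac CR\le\frac1{16q_L^2},\qquad\sum_jw_j\le\frac1{16}. \tag{4}$$

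The weight $a_j\in[T]$ of a coding item is determined by the Chinese remainder theorem from

$$a_j\equiv-r_j\ (\mathrm{mod}\ R),\qquad p_ia_j\equiv-g_{ji}\ (\mathrm{mod}\ q_i)\ \ (i\in I),\qquad a_j\equiv0\ (\mathrm{mod}\ q_i)\ \ (i\notin I). \tag{5}$$

**Other items and the capacity.** There are three further kinds of items.

- Each coding item $j$ has a *twin*, whose weight in $[T]$ is congruent to $-a_j$ modulo $T$.
- There are $2R$ *selector items*, whose weight in $[T]$ is $1$ modulo $R$ and $0$ modulo $M$.
- There are $6n_1$ *ballast items* of weight $T$, where $n_1=2n_0+2R$ is the number of all other items.

The capacity $b$ is the integer with

$$3n_1T\le b<(3n_1+1)T,\qquad b\equiv-C\ (\mathrm{mod}\ R),\qquad b\equiv0\ (\mathrm{mod}\ M).$$

This defines $K$, independently of $\varphi$.

**The point.** Let $\varphi$ be admissible. Give each coding item $j$ the cost

$$c_j=\begin{cases}\varphi_I(\text{label of }j)+\sum_{i\in I}z_i^2,&|I|=2,\\ -(L-1)z_i^2,&I=\{i\},\\ 0,&I=\emptyset.\end{cases}$$

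Since $|c_j|\le LQ^2$, we have

$$\eta\sum_j|c_j|\le\frac\Gamma2\le\frac1{2R}. \tag{6}$$

Define $\bar x=\bar x(\varphi)$ as follows. A coding item $j$ and its twin both get the value $w_j-\eta c_j$. By (4) and (6), these values are positive, and their sum $\omega$ over the coding items is at most $1/8$. Each selector item gets the value

$$\xi=\tfrac12(1-1/T-\omega)\in[3/8,1/2].$$

The ballast items get the common value for which $a\bar x=b$. The other items have total weight at most $n_1T$, so this value lies in $[1/3,2/3]$.

Thus $\bar x\in K$. Write $\sigma(u,S)=\sigma(u,S;\bar x)$. The first term of (2) vanishes, so $\sigma(u,S)$ depends on $u$ only modulo 1, and

$$\sigma(u,S)=\sum_{j\in N}f_j\bar x_j+\sum_{j\in S}(1-f_j-\bar x_j)-\mathrm{fr}\big(u(b-a(S))\big). \tag{7}$$

The next four lemmas show that $\bar x\in K'$.

**Lemma 2 :** *If $\bar x\notin K'$, then $\sigma(u,S)<0$ for some $S\subseteq N$ and some $u$ with $uT\in\mathbb Z$.*

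**Proof :** Take an integral $\pi$ with $\pi\bar x>\lfloor\max_{x\in K}\pi x\rfloor$. Let $x^*$ maximize $\pi x$ over $\{x\in[0,1]^n\mid ax=b\}$, and let $u\in\mathbb R$ be an optimal dual multiplier of the equation. Then $\zeta(u)=\pi x^*\le\max_{x\in K}\pi x$. Lemma 1 gives $\sigma(u,S)<0$ for $S=\{j\mid\pi_j>ua_j\}$.

Suppose that $uT\notin\mathbb Z$. Then $\pi_j\ne ua_j$ for every ballast item. By complementary slackness, $x_j^*=1$ for the ballast items in $S$ and $x^*_j=0$ for the others. Since $ax^*=b$, between $2n_1$ and $3n_1$ ballast items belong to $S$. In particular, at least three are in $S$ and at least three are not. Their terms in (2) add up to at least $(1-\mathrm{fr}(uT))+\mathrm{fr}(uT)=1$. Hence $\sigma(u,S)>0$, a contradiction. **QED.**

If $uT\in\mathbb Z$, there are unique integers $0\le\rho_0<R$ and $0\le\rho_i<q_i$ with

$$u\equiv\frac{\rho_0}R+\sum_{i=1}^L\frac{\rho_i}{q_i}\pmod1 .$$

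Then $f_j=\rho_0/R$ for selector items and $f_j=0$ for ballast items.

**Lemma 3 :** *If $uT\in\mathbb Z$ and $\rho_0\ne1$, then $\sigma(u,S)\ge0$ for all $S$.*

**Proof :** Let $\rho_0\ge2$. Each selector item contributes at least $\min\{2\xi,1-\xi\}/R\ge1/(2R)$ to (2). Together they contribute at least 1, which suffices.

Let $\rho_0=0$, so that $ub\in\mathbb Z$. Removing an item with $f_j=0$ from $S$ does not increase (2). We may thus assume that $S$ consists of coding items and twins with $f_j\ne0$. Then (7) becomes

$$\sigma(u,S)=\sum_{j\in N}f_j\bar x_j-\bar x(S)+\Big\lfloor\sum_{j\in S}(1-f_j)\Big\rfloor .$$

If the last term is at least 1, we are done, because $\bar x(S)\le2\omega\le1/4$. Suppose it is 0. The fractional parts of a coding item and its twin add up to 1 whenever they are nonzero, so $S$ contains at most one member of each such pair. The pair containing $j\in S$ contributes exactly $\bar x_j$ to the first sum. That sum is therefore at least $\bar x(S)$. **QED.**

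Call a set of coding items a *transversal* if it has exactly one item from each group. In a transversal, let $z_i^I$ be the digit $z_i$ in the label of the item from group $I$, and put

$$\Delta_i=\sum_{I\ni i,\,|I|=2}z_i^I-(L-1)z_i^{\{i\}}.$$

Two devices used below are adapted from the subset sum reduction of Abboud et al. [1]. One is the use of powers of two to force a transversal. The other is the comparison of copies of a digit with their average.

**Lemma 4 :** *(a) Let $S$ be a set of coding items with $|w(S)-W|<\Gamma$. Then $w(S)=W$, and $S$ is a transversal with $\Delta_i=0$ for all $i$.*

*(b) For each $v\in V$, there is a transversal $S_v$ with $w(S_v)=W$ whose item in each nonempty group $I$ has label $v_I$.*

**Proof :** (a) The hypothesis gives $|Rw(S)-C|<2$. Let $k$ be the sum of $2^D+2^{e(I)}$ over the items of $S$, where $I$ is the group of the item. Let $k_0=D2^D+2^D-1$. Then

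$$C=D^2k_0+D,\qquad D^2k\le Rw(S)\le D^2k+D|S|.$$

As $D+2\le D^2$, the left inequality gives $k\le k_0$, and hence $|S|\le D$. The right inequality then gives $k\ge k_0$. So the $|S|$ numbers $2^{e(I)}$ add up to $(D-|S|)2^D+2^D-1$, which has at least $D$ ones in binary. A sum of at most $D$ powers of two has this property only if it consists of $D$ distinct powers. Thus $S$ is a transversal.

For any transversal, (3) gives

$$w(S)-W\equiv\sum_i\Delta_i/q_i\pmod{1/R}. \tag{8}$$

Since $\Delta_i=0$ for $i>\ell$, the difference $w(S)-W$ is an integer multiple of $\Gamma$, and so it is zero. Multiplying (8) by $T$ and reducing modulo $q_i$ shows that $q_i$ divides $\Delta_i$. As $|\Delta_i|<LQ<q_i$, we get $\Delta_i=0$.

(b) Let $S^0$ consist of the $D-1$ items with labels $v_I$. By (3), $w(S^0)\equiv W\pmod{1/R}$. Also $Rw(S^0)=\sum_{I\ne\emptyset}C_I+\theta$ with $0\le\theta<D-1$. Hence $R(W-w(S^0))=C_\emptyset+s$, where $s=D-1/M-\theta$ is an integer with $0<s<D$. Add item $s$ of the empty group. **QED.**

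Now let $\rho_0=1$. For a coding item $j$ of group $I$, with digits $p_i$ in its label, (5) gives

$$-ua_j\equiv w_j+\sum_{i\in I}\frac{(p_i-\rho_i)a_j}{q_i}\pmod 1 .$$

Since $0<w_j<1/q_I$, it follows that

$$1-f_j=w_j+k_j/q_I\quad\text{for some }k_j\in\{0,\dots,q_I-1\}. \tag{9}$$

In particular $f_j\ne0$. Call $j$ *active* if $k_j=0$. The item is active if $p_i=\rho_i$ for all $i\in I$. For $|I|=2$ the converse also holds, because (5) then shows that $q_i$ does not divide $a_j$ for $i\in I$.

**Lemma 5 :** *Let $uT\in\mathbb Z$ and $\rho_0=1$. Then $\sigma(u,S)\ge0$ for all $S$. If $v=((p_i,z_i))_{i\in[L]}\in V$ and $\rho_i=p_i$ for all $i\in[L]$, then $\sigma(u,S_v)=\eta\varphi(v)$.*

**Proof :** In the first sum of (7), the coding items and twins contribute $\omega$, and the selector items contribute $2\xi$. Therefore

$$\sigma(u,S)=\sum_{j\in S}(1-f_j-\bar x_j)+\Big[1-\frac1T-\mathrm{fr}\big(u(b-a(S))\big)\Big].$$

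The bracket is nonnegative because $uT\in\mathbb Z$. By (9) and (4), the term $1-f_j-\bar x_j$ of an item is

- equal to $\eta c_j$ for an active coding item $j$;
- at least $1/q_I-2w_j+\eta c_j\ge1/R+\eta c_j$ for an inactive coding item $j$, and for the twin of any coding item $j$;
- at least $1/R$ for a selector or ballast item.

If $S$ contains anything other than active coding items, then (6) gives $\sigma(u,S)\ge1/R-\Gamma\ge0$.

So let $S$ consist of active coding items. Then $u(b-a(S))\equiv w(S)-C/R\pmod1$. The bracket lies in $[0,1)$ and is congruent to $W-w(S)$, so

$$\sigma(u,S)=\eta c(S)+\mathrm{fr}(W-w(S)).$$

If $w(S)\ne W$, then $\Gamma\le|W-w(S)|\le1/16$ by Lemma 4 and (4). The second term is then at least $\Gamma$, and $\sigma(u,S)>0$ by (6).

If $w(S)=W$, then $S$ is a transversal with all $\Delta_i=0$. This gives

$$c(S)=\sum_{|I|=2}\varphi_I(\text{label chosen in }I)+\sum_i\sum_{I\ni i,\,|I|=2}\big(z_i^I-z_i^{\{i\}}\big)^2 .$$

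The first sum is at least $-1$, so $c(S)\ge0$ if the double sum is nonzero. If the double sum is zero, all copies of each digit $z_i$ agree. The copies of $p_i$ in the groups of size two agree as well, since they all equal $\rho_i$. The labels in these groups are then the restrictions of one $v\in V$, and $c(S)=\varphi(v)\ge0$.

For the last assertion, all items of $S_v$ are active, $w(S_v)=W$, and $c(S_v)=\varphi(v)$. **QED.**

**Theorem 2 :** *Fix $L\ge3$ and $0\le\ell\le L$. The instance above has*

$$n=O(Q^4),\qquad Q^L\le b=O(Q^{L+8}),\qquad\eta=\Omega(Q^{-\ell-10}).$$

*It has C-G inequalities $\pi^vx\le\pi_0^v$, $v\in V$, of type (1) such that, for every admissible $\varphi$,*

$$\bar x(\varphi)\in K'\qquad\text{and}\qquad\pi_0^v-\pi^v\bar x(\varphi)=\eta\varphi(v)\quad\text{for all }v\in V.$$

**Proof :** The estimates follow from $n=7n_1$, $n_0=O(Q^4)$, $R=O(Q^4)$ and $Q<q_i=O(Q)$. Lemmas 2, 3 and 5 give $\bar x(\varphi)\in K'$. For $v\in V$, take (1) with $u=1/R+\sum_ip_i/q_i$ and $S=S_v$. This inequality does not depend on $\varphi$, and Lemma 5 gives its slack. **QED.**

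Theorem 2 reduces our task to finding admissible functions whose table of values has nonnegative rank close to $|V|$. We do this in the next section.

## 3. A Nearly Quadratic Lower Bound for Formulations

Let $t=L+\ell$ and $\Sigma=\mathbb F_2^m$. We identify $[Q]$ with $\Sigma$. By listing the digits $p_1,\dots,p_L,z_1,\dots,z_\ell$, we identify $V$ with $\Sigma^t$. In this section, coordinates refer to these $t$ digits. For $v,v'\in V$, let $h_i\in\{0,1\}$ be the inner product modulo 2 of their $i$-th coordinates. Let $h(v,v')=h_1+\dots+h_t$, added as integers. For $A,B\subseteq V$, put

$$Z(A,B)=|\{(v,v')\in A\times B\mid h=0\}|-3\,|\{(v,v')\in A\times B\mid h=1\}| .$$

For $I\subseteq[t]$, an *$I$-fiber* of $A$ is a nonempty set consisting of all elements of $A$ with given values in the coordinates $I$. Call $A$ *$\lambda$-regular* if, for each $I$, the sizes of any two $I$-fibers differ by a factor of at most $\lambda$. The next lemma is a version of the partition theorem of Alon et al. [2]. We give a short proof of the form needed here.

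**Lemma 6 :** *There is $\lambda=m^{O(1)}$ such that every nonempty $A\subseteq V$ can be partitioned into at most $\lambda$ sets that are $\lambda$-regular.*

**Proof :** Let $\Pi=(mt+1)^{2^t}$. For each $v\in A$ and each $I$, round the size of the $I$-fiber containing $v$ down to a power of two. At most $\Pi$ lists of rounded sizes occur. Hence some list $(s_I)$ is shared by a set $A_0$ with $|A_0|\ge|A|/\Pi$. For each $I$, the set $A_0$ has at most $|A|/s_I$ fibers, each of size less than $2s_I$.

Starting from $A_0$, repeatedly delete any current $I$-fiber of size less than $s_I/(2^{t+1}\Pi)$, for any $I$. Each fiber is deleted at most once, so at most $|A|/(2\Pi)$ elements are lost in total. What remains is $2^{t+2}\Pi$-regular and has at least $|A|/(2\Pi)$ elements.

Make this set one part, and repeat with the rest of $A$. Since $|A|\le2^{mt}$, nothing is left after $2\Pi mt$ rounds. Take $\lambda=2^{t+2}\Pi mt$. **QED.**

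**Lemma 7 :** *$Z(A,B)\le m^{O(1)}Q^t$ for all $A,B\subseteq V$.*

**Proof :** Let $\kappa=4^{t+1}\lambda^4$. The function $Z$ is additive over partitions of $A$ and of $B$. By Lemma 6, it suffices to prove $Z(A,B)\le(\kappa Q)^t$ for nonempty $\lambda$-regular sets $A$ and $B$.

Let $\nu_A(I)$ be the number of $I$-fibers of $A$, and put $\nu(I)=\nu_A(I)\nu_B(I)$. Choose $I\subseteq[t]$ to minimize $\nu(I)/(\kappa Q)^{|I|}$. If $I=[t]$, comparison with the empty set gives $|A||B|\le(\kappa Q)^t$, and we are done.

Suppose that $I\ne[t]$. We show that $Z(A^*,B^*)\le0$ for all $I$-fibers $A^*$ of $A$ and $B^*$ of $B$, which implies $Z(A,B)\le0$. Draw $v\in A^*$ and $v'\in B^*$ uniformly and independently. For a nonempty $J\subseteq[t]\setminus I$, let $\mu$ and $\mu'$ be the probability vectors of $v_J$ and $v'_J$.

By regularity, $|A^*|\ge|A|/(\lambda\nu_A(I))$, and each $(I\cup J)$-fiber of $A$ has at most $\lambda|A|/\nu_A(I\cup J)$ elements. Thus

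$$\|\mu\|_2^2\le\|\mu\|_\infty\le\lambda^2\nu_A(I)/\nu_A(I\cup J),$$

and likewise for $\mu'$. By the choice of $I$,

$$\|\mu\|_2^2\,\|\mu'\|_2^2\le\lambda^4\frac{\nu(I)}{\nu(I\cup J)}\le\lambda^4(\kappa Q)^{-|J|}.$$

The matrix with entries $(-1)^{\sum_{i\in J}h_i}$, indexed by $\Sigma^J\times\Sigma^J$, is a Hadamard matrix. Its spectral norm is $Q^{|J|/2}$. Consequently,

$$\big|\mathbb E\,(-1)^{\sum_{i\in J}h_i}\big|\le Q^{|J|/2}\|\mu\|_2\|\mu'\|_2\le\lambda^2\kappa^{-1/2}=2^{-t-1}.$$

By Fourier inversion, every value of the vector $(h_i)_{i\notin I}$ has probability between $\frac12\cdot2^{|I|-t}$ and $\frac32\cdot2^{|I|-t}$.

The bits $h_i$, $i\in I$, are constant on $A^*\times B^*$. If one of them is 1, then $h=0$ never occurs. Otherwise $\Pr[h=0]\le3\Pr[h=1]$ by the estimate above. In both cases $Z(A^*,B^*)\le0$. **QED.**

We now apply Yannakakis' factorization argument [16] in its approximate form [3], followed by the hyperplane separation bound (see Rothvoss [15]).

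**Theorem 3 :** *Fix $0<\gamma\le1$ and $\varepsilon>0$. There are instances with arbitrarily large $b$ and with $n\le b^\varepsilon$ such that*

$$\mathrm{xc}_\delta(K)\ge b^{1+\gamma-\varepsilon}\qquad\text{for all }0\le\delta\le b^{-\gamma}.$$

**Proof :** Fix an integer $L\ge\max\{31/\varepsilon,11/\gamma\}$, put $\ell=\lfloor\gamma L\rfloor-11$, and take the instance of Theorem 2 with $m$ large. For $v'\in V$, let

$$\varphi_{v'}(v)=\frac{(h(v,v')-1)^2}{(t+1)^2}.$$

Expanding $(h_1+\dots+h_t-1)^2$ gives $(t+1)^2$ terms. Each has absolute value at most 1 and depends on at most two digits of $v$. Hence $\varphi_{v'}$ is admissible, and $x^{v'}=\bar x(\varphi_{v'})\in K'$.

Consider a formulation of size $r$ of a set $X$ with $K'\subseteq X\subseteq K_\delta$. Extend each $x^{v'}$ to a solution of the formulation. The inequality $\pi^vx\le\pi^v_0+\delta$ is valid for $X$. By Farkas' lemma, its slack on the solutions of the formulation equals a nonnegative constant plus a nonnegative combination of the $r$ slacks of the formulation. The constant and the coefficients depend only on $v$.

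Evaluate this identity at the extended points and multiply by $(t+1)^2/\eta$. By Theorem 2, the matrix

$$Y_{vv'}=(h(v,v')-1)^2+\theta,\qquad\text{where }\theta=(t+1)^2\delta/\eta,$$

is a sum of $r+1$ nonnegative matrices of rank at most one. Since $\delta\le Q^{-\gamma L}\le Q^{-\ell-11}$, we have $\theta=O(1/Q)$. So $\theta\le1/(6t)$ for large $m$.

For a matrix $G$ indexed by $V\times V$, let

$$\Phi(G)=\sum_{h(v,v')=0}G_{vv'}-3\sum_{h(v,v')=1}G_{vv'} .$$

Let $H_0$ and $H_1$ be the numbers of pairs with $h=0$ and $h=1$. In one coordinate, $Q(Q+1)/2$ pairs have inner product 0 and $Q(Q-1)/2$ have inner product 1. Thus $H_0\ge2^{-t}Q^{2t}$ and $H_1\le tH_0$, and

$$\Phi(Y)=(1+\theta)H_0-3\theta H_1\ge H_0/2\ge2^{-t-1}Q^{2t}.$$

The entries of $Y$ are at most $t^2$. Each of its $r+1$ summands can therefore be written as $t^2\alpha\beta^{\mathsf T}$ with $\alpha,\beta\in[0,1]^V$. The bilinear function $\Phi(\alpha\beta^{\mathsf T})$ attains its maximum at 0-1 vectors, where it equals $Z(A,B)$ for their supports $A$ and $B$. Lemma 7 gives $\Phi(Y)\le(r+1)\,m^{O(1)}Q^t$. Hence

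$$r+1\ge Q^t/m^{O(1)}.$$

For large $m$, it follows that $r\ge Q^{t-1}\ge Q^{(1+\gamma)L-13}$. Also $b\le Q^{L+9}$ and $n\le Q^5\le b^{5/L}\le b^\varepsilon$. The theorem follows from

$$\frac{(1+\gamma)L-13}{L+9}\ge1+\gamma-\frac{31}L\ge1+\gamma-\varepsilon .$$

**QED.**

We next pass to the fixed-charge problem. Park and Lee [13] used the relation between the two problems to transfer their algorithm. Here it transfers both bounds.

**Theorem 4 :** *Every instance satisfies $\mathrm{xc}_0(F)=O(n^2b^2)$. The instances of Theorem 3 satisfy $\mathrm{xc}_\delta(F)\ge b^{1+\gamma-\varepsilon}$ for all $0\le\delta\le b^{-\gamma}$.*

**Proof :** The substitution $x_{n+1}=1-y$ preserves C-G inequalities and their slacks. It turns $F$ into

$$\tilde K=\{(x,x_{n+1})\in[0,1]^{n+1}\mid ax+bx_{n+1}\le b\},$$

to which Theorem 1 applies.

Setting $x_{n+1}=0$ in a C-G inequality for $\tilde K$ gives a C-G inequality for $K$. Hence $(\bar x(\varphi),0)\in\tilde K'$ for every admissible $\varphi$. For $S\subseteq N$, inequality (1) for $\tilde K$ has the same slack at $(x,0)$ as inequality (1) for $K$ has at $x$. The proof of Theorem 3 therefore applies to $\tilde K$ with the same matrix $Y$. **QED.**

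**Corollary 1 :** *Fix $c\ge1$ and $0<\varepsilon<1$. The following statements hold for both the ordinary and the fixed-charge problem.*

*(a) The bound $\mathrm{xc}_0=O(n^cb^{2-\varepsilon})$ does not hold for all instances.*

*(b) There are infinitely many instances whose integer hull has a formulation of some size $s$, while every formulation of the closure has size at least $s^{2-\varepsilon}$.*

*(c) The bound $\mathrm{xc}_\delta=O\big((n/\delta)^c\,b^{1-\varepsilon}\big)$ does not hold for all instances and all $0<\delta<1$.*

**Proof :** Apply Theorems 3 and 4 with $\varepsilon'=\varepsilon/(4c)$ in place of $\varepsilon$. For (a) and (b), take $\gamma=1$, which gives the lower bound $b^{2-\varepsilon'}$. We have $n^cb^{2-\varepsilon}\le b^{2-3\varepsilon/4}$, and the hull has a formulation of size $O(nb)=O(b^{1+\varepsilon'})$. Both $2-3\varepsilon/4$ and $(1+\varepsilon')(2-\varepsilon)$ are less than $2-\varepsilon'$.

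For (c), take $\gamma=\varepsilon'$ and $\delta=b^{-\gamma}$. The lower bound is then $b$, whereas $(n/\delta)^cb^{1-\varepsilon}\le b^{1-\varepsilon/2}$. **QED.**

Finally, we return to separation. A *pure dynamic program* for an instance is a fixed sequence of steps, each of which takes the sum or the maximum of two operands. An operand is either an affine function of the point to be separated or the result of an earlier step. The sequence and the affine functions may depend on $a$ and $b$ in any way. The networks of Theorem 1, with lengths negated, give such a program with $O(n^2b^2)$ steps for the maximum violation of a C-G inequality.

**Corollary 2 :** *Take an instance of Theorem 3. Suppose that a pure dynamic program computes the maximum violation of a C-G inequality within an additive error $b^{-\gamma}/2$ at every point of $K$, or at every point of $F$. Then it has at least $\frac12b^{1+\gamma-\varepsilon}-n-2$ steps.*

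**Proof :** Let $\delta=b^{-\gamma}$, and let $X$ be the set of points of the relaxation at which the output is at most $\delta/2$. Then $X$ contains the closure, and no point of $X$ violates a C-G inequality by more than $\delta$.

Introduce a variable for each step. Require it to be at least the sum of its operands, or at least each of them, according to the type of the step. Add the inequalities of the relaxation, and bound the output variable above by $\delta/2$. Sums and maxima are monotone, so this is a formulation of $X$. For a program with $s$ steps, its size is at most $2s+2n+4$. Now apply Theorems 3 and 4. **QED.**

## 4. Concluding Remarks

Up to factors polynomial in $n$, the worst-case size of a linear formulation of the rank-1 C-G closure has exponent exactly 2 in the capacity. This holds for the ordinary and the fixed-charge 0-1 knapsack problems, although their integer hulls need only exponent 1. In terms of the decomposition of [13], no linear formulation or pure dynamic program can share enough work among the subproblems to lower this exponent.

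The requirement that a formulation contain the closure is essential, since the hull itself satisfies all C-G inequalities. Corollary 2 concerns pure dynamic programs and does not cover algorithms that round the given point or branch on it.

Two questions remain. For $\gamma<1$, we have no upper bound that matches $b^{1+\gamma-\varepsilon}$. We also do not know whether semidefinite formulations of the closure can be substantially smaller. The functions $\varphi_{v'}$ are squares of sums of single-digit functions, so a semidefinite lower bound would need a different family in Theorem 2.
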